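# DOMAIN OVERLAP DETERMINES HOW MANY TRAINING DOMAINS EVERY VC CLASS NEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an absolute constant, the number of training domains needed to come within $\epsilon$ of the Bayes error on a new domain. The result covers every class of finite VC dimension $V\ge2$, every number $n$ of examples per domain, every noise margin $h$ bounded away from one, and every bound $\kappa\in[1,\infty]$ on the density ratio between a domain and the mixture of domains. The answer is $D_\kappa+D_\infty/n$ for an explicit combinatorial quantity $D_\kappa$, and empirical risk minimization on the pooled data attains it. The earlier lower bound of order $V/(\epsilon\max\{h,\epsilon\})$ can be too small by a logarithmic factor when domains are unrestricted. When they overlap well and $n$ is large, the number of domains does not depend on $V$ at all. We also treat unequal sample sizes and noiseless labels.

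## 1 INTRODUCTION

Domain generalization asks for a classifier that is trained on several data distributions and then works on a new one. In the standard model (Blanchard et al., 2021), $E$ training domains are drawn independently from a domain distribution, and $n$ labeled examples are drawn from each. The classifier is scored by its expected error on a fresh domain.

Gulrajani & Lopez-Paz (2021) found that specialized algorithms do no better on common benchmarks than empirical risk minimization (ERM). Anonymous (n.d.) proposed that these benchmarks have too few domains. Their Theorem 1 states that, for $E\ge V$ and even with $n=\infty$, every algorithm has worst-case excess error at least

$$c\min\left\{\frac{V-1}{Eh},\sqrt{\frac{V-1}{E}}\right\}.\tag{1}$$

They ask whether a matching upper bound exists, how a finite $n$ enters, what happens with unequal sample sizes, and what happens when domains have different supports.

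In this paper, we address the four questions together. We measure differences in support by the largest density ratio $\kappa$ between the feature distribution of a domain and that of the mixture. A shared feature distribution has $\kappa=1$, and $K$ equally likely disjoint supports have $\kappa=K$. The value $\kappa=\infty$ imposes no restriction and is the setting of (1). We prove matching bounds for each class and each $\kappa$. Table 1 shows some cases.

**Table 1:** The number of domains needed is of order $D_\kappa+D_\infty/n$. Here $h\le1/2$ and $\bar\kappa=\min\{\kappa,Vh/\epsilon\}$. Entries hold up to absolute constants.

| Class | Margin | $D_\kappa$ | $D_\infty$ |
|---|---|---|---|
| Any class | $h\le\epsilon$ | $\min\{\kappa,V\}/\epsilon^2$ | $V/\epsilon^2$ |
| All labelings of $V$ points | $h\ge\epsilon$ | $\frac{\bar\kappa}{h^2}\log\frac{\mathrm eh\min\{V,\bar\kappa\}}{\epsilon\bar\kappa}$ | $\frac{V}{h\epsilon}$ |
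| Halfspaces in $\mathbb R^{V-1}$, $V\ge3$ | $h\ge\epsilon$ | $\frac{\bar\kappa}{h^2}\log\frac{\mathrm eh}{\epsilon}$ | $\frac{V}{h\epsilon}\log\frac{\mathrm eh}{\epsilon}$ |

## 2 RELATED WORK

Blanchard et al. (2021) and Li et al. (2022) give upper bounds for randomly drawn domains. Garg et al. (2021) observe that keeping one example per domain reduces the problem to i.i.d. learning, and they exhibit structured problems where fewer domains suffice. Our theorem quantifies the saving that overlap allows for any class. Bounded density ratios are a familiar assumption in domain adaptation (Ben-David & Urner, 2012).

Another line of work changes the objective. Dwork et al. (2025) require the error to be below a threshold on most domains. They characterize the number of domains, up to logarithmic factors, by a domain shattering dimension. Dwork et al. (2026) study adversarially chosen domains, and Zheng (2026) compares ERM with the Bayes classifier of each separate domain. These results do not determine the minimax risk in (1).

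When $n=1$, the data are i.i.d. Massart & Nédélec (2006) proved the analogue of (1) and an upper bound with an extra logarithm, which is necessary for rich classes. Zhivotovskiy & Hanneke (2018) gave class-dependent bounds through local entropy. These match under a regularity condition when $h$ is bounded away from zero and one. Recent optimal rates for agnostic learning (Mathiasen et al., 2026) and Tsybakov noise (Hanneke et al., 2026) also concern i.i.d. data. Our subject is the dependence on $n$ and $\kappa$.

Our proofs borrow several tools. Offset symmetrization comes from Liang et al. (2015) and Zhivotovskiy & Hanneke (2018). Bounding a packing by counting small traces is the idea of the shallow packing lemma (Haussler, 1995; Dutta et al., 2016; Mustafa, 2016). We also use the sampling argument of Clarkson & Shor (1989) and a variant of Maurey's empirical method (Pisier, 1981). For noiseless labels, we adapt the algorithm and the level-set analysis of Aden-Ali et al. (2024).

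## 3 MATCHING MINIMAX BOUNDS FOR DOMAIN GENERALIZATION

**Notation.** Logarithms are natural, $\mathrm e$ is Euler's number, and $e$ indexes domains. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. We fix a class $\mathcal F$ of binary classifiers on a standard Borel space $\mathcal X$, with VC dimension $2\le V<\infty$. We assume the usual measurability conditions.

**Problem setups.** A domain $P$ is a distribution on $\mathcal X\times\{0,1\}$, and we write $P(A)$ for $P(\mathbf X\in A)$. A domain distribution $\mathcal P$ has a mixture $\bar P=\mathbf E_{P\sim\mathcal P}P$, with feature marginal $\mu$ and regression function $\eta(x)=\bar P(Y=1\mid\mathbf X=x)$. Let $L(f)=\bar P(f(\mathbf X)\ne Y)$. The family $\mathcal P(h,\kappa,\mathcal F)$ consists of all $\mathcal P$ such that:

1. $\bar P$ has a Bayes classifier $f^*\in\mathcal F$.
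2. $|2\eta-1|\ge h$ holds $\mu$-almost everywhere.
3. Almost every domain satisfies $P(A)\le\kappa\mu(A)$ for all measurable $A$. This condition is dropped when $\kappa=\infty$.

The minimax risk and the required number of domains are

$$R_{E,n}=\inf_{\tilde f}\sup_{\mathcal P\in\mathcal P(h,\kappa,\mathcal F)}\mathbf E\big[L(\tilde f)-L(f^*)\big],\qquad E^*=\min\{E\ge1:R_{E,n}\le\epsilon\}.$$

The learner sees the domain labels, and it sees each training domain $P_e$ itself when $n=\infty$. It may be randomized and may output a classifier outside $\mathcal F$.

The class enters our bounds through the number of ways to modify a classifier on few points. For $f\in\mathcal F$ and a finite $U\subseteq\mathcal X$, let

$$\mathcal S(f,U)=\big\{\{x\in U:g(x)\ne f(x)\}:g\in\mathcal F\big\},$$

$$G(k,N)=\log\max_{f\in\mathcal F,\ |U|\le N}\#\{S\in\mathcal S(f,U):|S|\le k\}.$$

Given $h$, $\kappa$ and $0<\epsilon\le1/2$, put

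$$\bar h=\max\{h,\epsilon\},\qquad r=\epsilon/\bar h,\qquad N=\lfloor\min\{\kappa,V/r\}\rfloor,\qquad k=\lceil rN\rceil,$$

so that $1\le k\le\min\{V,N\}$. Define

$$\Lambda=\frac{G(k,N)}k+\log\frac{k}{rN},\qquad D_\kappa=\frac{N\Lambda}{\bar h^2}.\tag{2}$$

Informally, the adversary splits the feature space into $N$ cells, and each domain gives one noisy vote on one cell. The learner may misclassify about $rN$ cells, and this requires $\Lambda/\bar h^2$ votes per cell.

Let $\ell(h)=\log(\mathrm e/(1-h))$. Our main result is the following.

**Theorem 1.** *For every $0<\epsilon\le1/200$, $h\in[0,1)$, $\kappa\in[1,\infty]$ and $n\in\{1,2,\dots,\infty\}$,*

$$\frac{c}{\ell(h)}\left(D_\kappa+\frac{D_\infty}{n}\right)\le E^*\le C\left(D_\kappa+\frac{D_\infty}{n}\right).$$

*In particular, $E^*\asymp D_\kappa+D_\infty/n$ for all $h\le0.99$. For finite $n$, any ERM over $\mathcal F$ on the pooled examples attains the upper bound.*

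The proof is in Appendix A. Pooled ERM uses neither the domain labels nor $h,\kappa,\epsilon$. Thus, for $h\le0.99$, no algorithm can save more than a constant factor of domains over ERM in the worst case.

We deduce Theorem 1 from a statement about unequal sample sizes.

**Theorem 2.** *Let $\epsilon,h,\kappa$ be as in Theorem 1. Suppose that domain $e$ supplies a fixed number $n_e\in\{1,2,\dots,\infty\}$ of examples. For integers $t\ge1$, let $m_t=\sum_e\min\{n_e,t\}$.*

*(a) If the minimax risk is at most $\epsilon$, then $m_t\ge cD_{\kappa t}/\ell(h)$ for every $t$.*

*(b) If $m_t\ge C\max\{tD_\kappa,D_\infty\}$, then pooled ERM on the first $\min\{n_e,t\}$ examples of each domain has expected excess error at most $\epsilon$.*

The bounds of Theorem 1 separate as $h\to1$. At $h=1$ the answer does change, and it depends on the class only through $V$.

**Theorem 3.** *Let $h=1$, $\kappa\ge2$, $0<\epsilon\le1/200$ and $\bar\kappa=\min\{\kappa,V/\epsilon\}$. For every $n$,*

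$$E^*\asymp\bar\kappa\log\frac{\mathrm e\min\{V,\bar\kappa\}}{\epsilon\bar\kappa}+\frac{V}{n\epsilon}.$$

Our hard instance also gives (1) over its full range, on a smaller family of domain distributions.

**Proposition 4.** *If $h\in[0,1]$, $E\ge V$ and $\kappa\ge\max\{V,Eh^2\}$, then*

$$R_{E,\infty}\ge\frac1{81}\min\left\{\frac{V-1}{Eh},\frac{V-1}{\sqrt{VE}}\right\}.$$

**Differences between our work and Anonymous (n.d.).** All domains in their hard instance share one feature distribution, so that instance has $\kappa=1$. Theorem 1 with $h=0$ and $\kappa=1$ gives $R_{E,\infty}\le C/\sqrt E$ for every $V$. That instance therefore cannot establish (1). The gap is in their Theorem 8: its Hellinger bound treats a domain as revealing one labeled point, whereas at $n=\infty$ it reveals the whole label vector.

The statement (1) is nevertheless true. Proposition 4 proves it with single-point domains, for which the argument of Massart & Nédélec (2006) applies.

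The main new step in our proof is Lemma 9. It shows that arbitrary overlapping domains with ratio $\kappa$, possibly continuous, are no harder than about $\kappa$ disjoint cells.

## 4 EXAMPLES

### 4.1 EQUAL SAMPLE SIZES

Let $M=\min\{V,N\}$. Counting subsets of a shattered set gives $\mathrm e^{G(k,N)}\ge\max\{2^k,(M/k)^k\}$, and always $\mathrm e^{G(k,N)}\le(\mathrm eN/k)^k$. Hence

$$\max\left\{\log2,\ \log\frac{M}{rN}\right\}\le\Lambda\le\log\frac{\mathrm e}{r}.\tag{3}$$

**Small margin.** If $h\le\epsilon$, then $r=1$ and $\Lambda\asymp1$. This is the first row of Table 1.

**Good overlap.** If $\kappa\le V$, then $M=N$. So $D_\kappa\asymp\kappa\bar h^{-2}\log(\mathrm e/r)$ for every class.

**All labelings of $V$ points.** Here $\mathrm e^{G(k,N)}\le(\mathrm eM/k)^k$, so $\Lambda\asymp\log(\mathrm eM/(rN))$. This is the second row.

**Halfspaces in $\mathbb R^d$, $d\ge2$.** Place $N$ points on the curve $(z,z^2,\dots,z^d)$. Any $j\le d/2$ of them are cut out by the halfspace $\prod_i(z-z_i)^2\le0$. Taking $j=\min\{k,\lfloor d/2\rfloor\}\ge k/4$ gives $G(k,N)\ge\frac k4\log(N/k)$. With (3), we get $\Lambda\asymp\log(\mathrm e/r)$. This is the third row.

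### 4.2 UNEQUAL SAMPLE SIZES

Let $h\le1/2$ and $t^*=\max\{1,\lceil V/(r\kappa)\rceil\}$. Then $D_{\kappa t^*}=D_\infty$ and $t^*N\le2V/r$. By Theorem 2 and (3), the condition $m_{t^*}\ge cD_\infty$ is necessary, and

$$\sum_e\min\{n_e,t^*\}\ge C\frac{V}{\bar h\epsilon}\log\frac{\mathrm e}{r}$$

is sufficient. The two conditions match for halfspaces, and for every class when $h\le\epsilon$. In these cases, a domain with $n_e$ examples is worth $\min\{n_e,t^*\}$ i.i.d. examples from the mixture. In general, they differ by a factor of at most $C\log(\mathrm e/r)$.

## 5 CONCLUSION

We showed that the required number of training domains is the sum of a term set by domain overlap and a term that decays as $1/n$. Pooled ERM attains this sum for every VC class.

Two gaps remain. Our bounds differ by the factor $\ell(h)$ as $h$ approaches one, although Theorem 3 settles the endpoint for $\kappa\ge2$. For unequal sample sizes and general classes, they can differ by $\log(\mathrm e/r)$. We have not considered more than two labels.

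## A PROOF OF THEOREMS 1 AND 2

Theorem 1 follows from Theorem 2 with $n_e=n$. Part (a) with $t=1$ gives $E\ge cD_\kappa/\ell(h)$, and with $t\ge V/r$ it gives $En\ge cD_\infty/\ell(h)$. Part (b) with $t=n$ gives the upper bound for finite $n$. For $n=\infty$, take any $t\ge D_\infty/D_\kappa$. We now prove Theorem 2.

### A.1 PREPARATION

The lemmas of this subsection are proved in Appendix B. The first three are combinatorial.

**Lemma 5.** *For integers $1\le k\le\min\{V,N\}$ and $a,b\ge1$,*

$$G(k,N)\ge k\log2,\qquad G(ak,bN)\le8a\log(\mathrm eb)\,G(k,N).$$

**Lemma 6.** *If $\epsilon,\epsilon'\in(0,1/2]$ are within an integer factor $a$ of each other, then $D_\kappa(\epsilon')\le C_aD_\kappa(\epsilon)$, where $C_a$ depends only on $a$.*

**Lemma 7.** *Let $1\le k\le N$ and suppose that $G=G(k,N)\ge20k$. There are a list of $10N$ points, with repetitions allowed, and at least $\mathrm e^{G/4}$ classifiers in $\mathcal F$, any two of which disagree on more than $k/2$ and at most $4k$ entries of the list.*

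For the upper bound, fix $\mathcal P\in\mathcal P(h,\kappa,\mathcal F)$. Let $\mathcal A$ be the family of sets $\{f\ne f^*\}$ with $f\in\mathcal F$. It contains $\emptyset$ and has VC dimension $V$. Put $u=\bar h/4$ and write $P[g]=\int g\,dP$. For a fixed function $\phi:\mathcal X\times\{0,1\}\to[-2,2]$, define

$$\Omega_\phi(P,P')=\sup_{A\in\mathcal A}\big\{(P-P')[\phi\mathbf 1_A]-uP(A)\big\}.$$

**Lemma 8 (Sampling examples).** *Let $\hat P$ be the empirical measure of $m\ge D_\infty$ independent examples whose distributions have average $P$. Then $\mathbf E\,\Omega_\phi(P,\hat P)\le C\epsilon$.*

**Lemma 9 (Sampling domains).** *Let $\kappa<V/r$. Let $Q=\sum_ea_eP_e$, where the fixed weights $a_e\ge0$ sum to one and are at most $1/(10^6D_\kappa)$. Then $\mathbf E\,\Omega_\phi(\bar P,Q)\le\epsilon/2$.*

### A.2 CONSTRUCTING HARD INSTANCES

Fix $\gamma\in[h,1]$, integers $K,t\ge1$ with $K\le\kappa t$, a list $x_1,\dots,x_K$, and a target $f\in\mathcal F$.

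**Generating a domain.** Choose a uniformly random set $T_e\subseteq[K]$ of size $\min\{t,K\}$. Draw independent labels $b_{e,i}$, each equal to $f(x_i)$ with probability $(1+\gamma)/2$. Let $P_e$ be the law of $(x_i,b_{e,i})$ for a uniform $i\in T_e$.

The marginal $\mu$ is uniform on the list, and the density ratio is at most $K/\min\{t,K\}\le\kappa$. The mixture has Bayes classifier $f$ and margin $\gamma$. So this domain distribution lies in $\mathcal P(h,\kappa,\mathcal F)$, and the excess error of $\tilde f$ is $\gamma\mu(\tilde f\ne f)$.

**Sampling from a domain.** Let $O_e\subseteq T_e$ be the set of indices drawn from domain $e$, with $O_e=T_e$ if $n_e=\infty$. The training data can be simulated, without knowing $f$, from the sets $O_e$ and the labels $(b_{e,i})_{i\in O_e}$. We may therefore give these to the learner instead.

The sets $O_e$ are independent of each other and of the labels, and their law does not involve $f$. By symmetry,

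$$p_e:=\Pr(i\in O_e)\le\min\{n_e,t\}/K.$$

Write $R$ for the minimax risk with sample sizes $n_1,\dots,n_E$.

**Lemma 10.** *For $1\le d\le\min\{V-1,K\}$, we have $R\ge\frac{\gamma d}{4K}\prod_e(1-\gamma^2p_e)$.*

*Proof.* We use Assouad's method. Take shattered points $z_0,\dots,z_d$. Let $x_i=z_i$ for $i\le d$ and $x_i=z_0$ otherwise. Set $f(z_0)=0$ and choose $f(z_1),\dots,f(z_d)$ uniformly at random.

Fix $i\le d$, and condition on the sets $O_e$ and on the other values of $f$. The only information about $f(z_i)$ is in $\nu_i=\#\{e:i\in O_e\}$ independent labels. Their two possible laws $q_0,q_1$ satisfy $\sum\sqrt{q_0q_1}=(1-\gamma^2)^{\nu_i/2}$. By Cauchy–Schwarz, every test errs with probability at least

$$\tfrac12\sum\min\{q_0,q_1\}\ge\tfrac14(1-\gamma^2)^{\nu_i}.$$

The right side has mean $\frac14\prod_e(1-\gamma^2p_e)$. Each of the $d$ possible errors costs $\gamma/K$. ∎

### A.3 THE LOWER BOUND BY REDUCTION TO LABEL RECOVERY

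Let $\epsilon\le1/2$, and let $N,k,\Lambda$ be the quantities in (2) with $\kappa t$ in place of $\kappa$. Put

$$G=G(k,N),\qquad b=\log\frac k{rN}\ge0,\qquad\theta=\frac{m_t\bar h^2\ell(\bar h)}N.$$

We claim that $\theta\le\Lambda/256$ implies $R\ge\epsilon/80$. We take $\gamma=\bar h$ and use

$$-\log(1-x)\le x\,\ell(x)\qquad(0\le x<1),\tag{4}$$

which is a rearrangement of $-(1-x)\log(1-x)\le x$.

**Case 1: $G/k<\max\{20,b\}$.** Then $\Lambda\le20+2b$, so $\theta\le1+b$. Apply Lemma 10 with $K=N$ and $d=\lceil k/2\rceil\le V-1$. By (4), the product there is at least $\mathrm e^{-\theta}$. Hence

$$R\ge\frac{\bar hk}{8N}\mathrm e^{-\theta}=\frac\epsilon8\mathrm e^{b-\theta}\ge\frac\epsilon{8\mathrm e}.$$

**Case 2: $G/k\ge\max\{20,b\}$.** Then $\theta\le G/(128k)$. Run the construction on the list from Lemma 7, with $K=10N$ and with $10t$ in place of $t$. This gives $\sum_ep_e\le m_{10t}/(10N)\le m_t/N$. Choose the target uniformly among the classifiers of that lemma.

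By (4), one label at an entry where two targets disagree contributes Kullback–Leibler divergence

$$\bar h\log\frac{1+\bar h}{1-\bar h}\le2\bar h^2\ell(\bar h).$$

Two targets disagree on at most $4k$ entries. The divergence between their laws of the observations is therefore at most $8k\theta\le G/16$. By Fano's inequality, any estimate of the target is wrong with probability at least

$$1-\frac{G/16+\log2}{G/4}\ge\frac12.$$

Apply this to the target nearest to the learner's output. When that target is wrong, the output errs on at least $k/4$ entries. Its excess error is then at least $\bar hk/(40N)\ge\epsilon/40$. This proves the claim.

Now let $\epsilon\le1/200$ and $R\le\epsilon$. The claim at accuracy $100\epsilon$ gives

$$m_t>\frac{D_{\kappa t}(100\epsilon)}{256\,\ell(\max\{h,100\epsilon\})}.$$

Since $\ell(\max\{h,1/2\})\le2\ell(h)$, Lemma 6 yields Theorem 2(a). ∎

### A.4 THE UPPER BOUND FOR POOLED ERM

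Suppose that $m=m_t\ge10^6\max\{tD_\kappa,D_\infty\}$. Put $a_e=\min\{n_e,t\}/m$ and $Q=\sum_ea_eP_e$. Let $\hat Q$ be the empirical measure of the retained examples. Let $s(x,y)=1$ if $y=f^*(x)$, and $s(x,y)=-1$ otherwise.

Let $A$ be the set where the ERM differs from $f^*$. Then $\hat Q[s\mathbf 1_A]\le0$, and the excess error is

$$\Delta=\bar P[s\mathbf 1_A]=\int_A|2\eta-1|\,d\mu.$$

We have $\bar h\mu(A)\le\Delta+\epsilon$, whether $\bar h=h$ or $\bar h=\epsilon$. Evaluating both suprema at $A$ gives

$$\Omega_{s-u}(\bar P,Q)+\Omega_s(Q,\hat Q)\ge\Delta-2u\mu(A)\ge\frac{\Delta-\epsilon}2.\tag{5}$$

Given the domains, the examples are independent with average distribution $Q$. Lemma 8 therefore gives $\mathbf E\,\Omega_s(Q,\hat Q)\le C\epsilon$. If $\kappa<V/r$, Lemma 9 bounds the mean of the first term in (5) by $\epsilon/2$.

If $\kappa\ge V/r$, then $D_\kappa=D_\infty$. List the examples domain by domain and deal them cyclically into $t$ groups. Each group has at most one example from each domain, so it is an i.i.d. sample from $\bar P$. Its size is at least $\lfloor m/t\rfloor\ge D_\infty$. The function $\Omega_{s-u}(\bar P,\cdot)$ is convex, and $Q$ is the conditional mean of $\hat Q$. Also, $\hat Q$ is a convex combination of the empirical measures of the groups. Jensen's inequality and Lemma 8 give

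$$\mathbf E\,\Omega_{s-u}(\bar P,Q)\le\mathbf E\,\Omega_{s-u}(\bar P,\hat Q)\le C\epsilon.$$

In both cases, $\mathbf E\Delta\le C_0\epsilon$ for an absolute integer $C_0$. Applying this at accuracy $\epsilon/C_0$ and using Lemma 6 proves Theorem 2(b). ∎

## B PROOFS OF THE LEMMAS AND REMAINING RESULTS

### B.1 PROOF OF LEMMA 5

A shattered set of size $k$ gives the first inequality. For the second, we enlarge one argument at a time.

Let $N<|U|\le bN$. A random $N$-subset $U'$ of $U$ contains a given set of size at most $k$ with probability at least $\binom Nk/\binom{|U|}k\ge(\mathrm eb)^{-k}$. Members of $\mathcal S(f,U)$ contained in $U'$ belong to $\mathcal S(f,U')$. Taking expectations gives

$$G(k,bN)\le G(k,N)+k\log(\mathrm eb).$$

Next, let $|U|\le bN$, and color its points independently and uniformly with $a$ colors. A set of size at most $ak$ has at most $k$ points of each color with probability at least $(ak)!/(k!^aa^{ak})\ge\mathrm e^{-ak}$. Such a member of $\mathcal S(f,U)$ is determined by its $a$ monochromatic parts, and each part has at most $\mathrm e^{G(k,bN)}$ possible values. Hence

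$$G(ak,bN)\le ak+aG(k,bN).$$

Combine the two displays and use $k\le G(k,N)/\log2$. ∎

### B.2 PROOF OF LEMMA 6

Replacing $\epsilon$ by $\epsilon'$ changes $\bar h$ and $r$ by a factor of at most $a$. It changes $N$ by a factor of at most $2a$, and $k$ by a factor of at most $2a^2$. By Lemma 5, $G(k,N)/k$ grows by a factor depending only on $a$. The term $\log(k/(rN))$ grows by at most $\log(4a^4)$, which is absorbed because $\Lambda\ge\log2$. ∎

### B.3 PROOF OF LEMMA 7

Choose $f$ and $U$ attaining $G(k,N)$, and let $\mathcal S$ be the resulting family of $\mathrm e^G$ sets of size at most $k$. We will repeat each point according to how much information it carries.

**Costs.** Order $U$ and view each set as an increasing sequence. Let $q(x\mid x_1,\dots,x_{i-1})$ be the fraction of the members of $\mathcal S$ starting with $x_1,\dots,x_{i-1}$ that continue with $x$. For $S=\{x_1<\dots<x_j\}\in\mathcal S$, define

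$$c_S(x_i)=-\log q(x_i\mid x_1,\dots,x_{i-1}),\qquad w_S(x_i)=1+\lfloor kc_S(x_i)/G\rfloor.$$

The product of these fractions is at least $\mathrm e^{-G}$. Hence $\sum_{x\in S}c_S(x)\le G$ and $\sum_{x\in S}w_S(x)\le2k$. Also, $c_S(x)\le Gw_S(x)/k$.

**Common weights.** Draw independent weights $w(x)$ for $x\in U$, with $\Pr(w(x)=j)=2^{-j}$ for $j\ge1$. Write $w(T)=\sum_{x\in T}w(x)$. Call $S$ *compatible* if $w=w_S$ on $S$. This happens with probability at least $4^{-k}$. Since $\mathbf E(4/3)^{w(x)}=2$,

$$\Pr(w(U)>10N)\le2^N(3/4)^{10N}\le8^{-N}\le4^{-k}/2.$$

So we can fix $w$ with $w(U)\le10N$ and with at least $2^{-2k-1}\mathrm e^G$ compatible sets.

**Few sets are close to a given one.** Fix $S_0\in\mathcal S$ and generate a sequence as follows. Choose a uniform subset $I\subseteq S_0$ and a uniform binary word of length at most $k$. Read the word from left to right. At a 0, append the next element of $I$. At a 1, append a point drawn from $q$ given the current sequence. Abort if a step is undefined or draws no point.

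This procedure outputs any given $S\in\mathcal S$ with probability at least

$$2^{-2k-1}\exp\Big(-\sum_{x\in S\setminus S_0}c_S(x)\Big).$$

Therefore at most $2^{2k+1}\mathrm e^{G/2}$ compatible sets satisfy $w(S\setminus S_0)\le k/2$.

**The list.** Greedy selection now gives at least $2^{-4k-2}\mathrm e^{G/2}$ compatible sets such that $k/2<w(S\triangle S')\le4k$ for each pair. Fix $x_0\in U$, and keep at least half of these sets that agree on whether they contain $x_0$. At least $2^{-7k}\mathrm e^{G/2}\ge\mathrm e^{G/4}$ sets remain. List each $x\in U$ exactly $w(x)$ times, and pad the list to length $10N$ with copies of $x_0$. The classifiers defining the remaining sets have the required distances. ∎

### B.4 PROOF OF LEMMA 8

Here $N=\lfloor V/r\rfloor\ge V/(2r)$ and $k=V$. Write $G=G(V,N)\ge1$. The assumption $m\ge D_\infty$ gives $G\le2m\bar h\epsilon$, so

$$mrG\le2(m\epsilon)^2.\tag{6}$$

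**Symmetrization.** With $\psi=\phi-u/2$, the expression inside the supremum defining $\Omega_\phi(P,\hat P)$ equals

$$(P-\hat P)[\psi\mathbf 1_A]-\tfrac u2(P+\hat P)(A).$$

Use Jensen's inequality to replace $P$ by the empirical measure of an independent copy of the sample. Swap each example with its copy at random, and split the supremum in two. With independent uniform signs $\sigma_i$, we obtain

$$\mathbf E\,\Omega_\phi(P,\hat P)\le\frac2m\,\mathbf E\sup_{A\in\mathcal A}\sum_{i:x_i\in A}\Big(\sigma_i\psi(x_i,y_i)-\frac u2\Big).\tag{7}$$

This step is valid for any family of sets and any $u>0$. From now on, condition on the sample. Let $\nu$ be its empirical feature distribution, and use the distance $\nu(A\triangle A')$.

**Local packings.** We use the one-inclusion graph theorem of Haussler et al. (1994). For a class of VC dimension $V$, it gives a deterministic predictor whose expected error is at most $V/(J+1)$ after $J$ i.i.d. points labeled by any member of the class.

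Let $\delta\le1$, and let $\mathcal C\subseteq\mathcal A$ be $\delta$-separated and within distance $2\delta$ of some $A_0\in\mathcal A$. Draw $J=\lceil8V/\delta\rceil\le9V/\delta$ points from $\nu$. For each $A\in\mathcal C$, Markov's inequality shows that each of the following events has probability at least $3/4$:

- The predictor trained on the labels of $A$ has error less than $\delta/2$.
- At most $72V$ of the points lie in $A\triangle A_0$.

For some draw, half of the members of $\mathcal C$ satisfy both. They have distinct traces on the drawn points, since equal traces give equal predictors. Thus $\log|\mathcal C|\le\log2+G(72V,J)$.

If $\delta\ge2^{-p}r$ for an integer $p\ge1$, then $J\le18\cdot2^pN$, and Lemma 5 gives $\log|\mathcal C|\le CpG$. This bound is trivial when $\delta>1$.

**Chaining.** For $l\ge0$, let $\mathcal A_l=\{A\in\mathcal A:\nu(A)\le2^lr\}$. Halving the radius $p$ times covers $\mathcal A_l$ by $\exp(Cp^2G)$ balls of radius $2^{l-p}r$. Define

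$$M_l=\sup_{A\in\mathcal A_l}\sum_{i:x_i\in A}\sigma_i\psi(x_i,y_i)\ge0.$$

This process has sub-Gaussian increments for the metric $3\sqrt{m\nu(A\triangle A')}$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) states that, with probability at least $1-2\mathrm e^{-z^2}$, the oscillation of such a process is at most $C$ times the sum of its entropy integral and $z$ times its diameter. Since $\sum_pp2^{-p/2}<\infty$, on this event

$$M_l\le C\sqrt{m2^lr}\,(\sqrt G+z).$$

Together with (6), this gives $\mathbf EM_l^4\le C4^l(m\epsilon)^4$.

For $A\in\mathcal A_l\setminus\mathcal A_{l-1}$, the penalty $um\nu(A)/2$ in (7) is at least $2^lm\epsilon/16$. We have $(M-b)_+\le M^4/b^3$ for $M\ge0$ and $b>0$. The expected supremum in (7) is therefore at most

$$\mathbf EM_0+\sum_{l\ge1}\frac{\mathbf EM_l^4}{(2^lm\epsilon/16)^3}\le Cm\epsilon.\qquad∎$$

### B.5 PROOF OF LEMMA 9

Here $N=\lfloor\kappa\rfloor$, so $\kappa\le2N$. Let $w_P$ and $v_P$ be jointly measurable densities, with respect to $\mu$, of $A\mapsto P(A)$ and $A\mapsto P[\phi\mathbf 1_A]$. We may assume that $0\le w_P\le\kappa$ and $|v_P|\le2w_P$. Write $\mathbf E_P$ for expectation over $P\sim\mathcal P$ alone. Then $\mathbf E_Pw_P=1$ almost everywhere, and

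$$\Omega_\phi(\bar P,Q)=\sup_{A\in\mathcal A}\int_A\xi\,d\mu,\qquad\xi=\sum_ea_e(\mathbf E_Pv_P-v_{P_e})-u.$$

We first express $\mu$ as an average of measures on at most $N$ points, chosen so that a domain rarely puts large weight on several of them at once.

**Step 1: reduction to $N$ points.** Draw $X_1,\dots,X_N$ i.i.d. from $\mu$, independently of the training domains. Put $W_P=\frac1N\sum_jw_P(X_j)$. For fixed $P$, the terms $w_P(X_j)/N$ are independent, lie in $[0,2]$, and have mean $1/N$. Since $\mathrm e^y\le1+(\mathrm e^2-1)y/2$ on $[0,2]$,

$$\mathbf E\Big[\mathbf E_P\big[w_P(X_i)\mathrm e^{W_P}\big]\ \Big|\ X_i\Big]\le\mathrm e^{2+(\mathrm e^2-1)/2}<200.$$

Call $i$ *good* if

$$\mathbf E_P\big[w_P(X_i)\mathrm e^{W_P}\big]\le400.\tag{8}$$

By Markov's inequality, $\rho(X_i):=\Pr(i\text{ is good}\mid X_i)\ge1/2$. Keep each good index with probability $1/(2\rho(X_i))$, and let $I$ be the set of kept indices. Then $\Pr(i\in I\mid X_i)=1/2$ exactly.

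For $S\subseteq I$, put $T_S=\frac1N\sum_{i\in S}\xi(X_i)$. Let $S_A=\{i\in I:X_i\in A\}$. Given the training domains, $2T_{S_A}$ has mean $\int_A\xi\,d\mu$. Hence

$$\mathbf E\,\Omega_\phi(\bar P,Q)\le2\,\mathbf E\max_{S\in\mathcal T}T_S,\qquad\mathcal T=\{S_A:A\in\mathcal A\}.\tag{9}$$

Now condition on the points and on $I$. The training domains remain i.i.d. from $\mathcal P$.

**Step 2: an exponential moment.** Fix $S\subseteq I$, and put

$$Y_P=\frac1N\sum_{i\in S}v_P(X_i),\qquad W_P^S=\frac1N\sum_{i\in S}w_P(X_i).$$

Then $|Y_P|\le2W_P^S\le2W_P$. For $0\le\lambda\le1/4$, Taylor's formula and $W_P\le\mathrm e^{W_P/2}$ give

$$\mathrm e^{-\lambda Y_P}\le1-\lambda Y_P+2\lambda^2W_P^SW_P\mathrm e^{W_P/2}\le1-\lambda Y_P+2\lambda^2W_P^S\mathrm e^{W_P}.$$

Every index in $S$ satisfies (8), so

$$\mathbf E_P\exp\big(\lambda(\mathbf E_PY_P-Y_P)\big)\le\exp(800\lambda^2|S|/N).$$

Let $\alpha=1/(10^6D_\kappa)$ and $\tau=u/(1600\alpha)$. Apply the last bound to domain $e$ with $\lambda=\tau a_e\le1/4$, and use $\sum_ea_e^2\le\alpha$. We get

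$$\mathbf E\,\mathrm e^{\tau T_S}\le\exp\big((800\tau^2\alpha-\tau u)|S|/N\big)=\mathrm e^{-\beta|S|},\qquad\beta=\frac{\tau u}{2N}\ge16\Lambda.$$

By Jensen's inequality,

$$\mathbf E\max_{S\in\mathcal T}T_S\le\frac{\log Z}\tau,\qquad Z=\sum_{S\in\mathcal T}\mathrm e^{-\beta|S|}.\tag{10}$$

**Step 3: counting.** Write $G=G(k,N)$. The set $S_A$ is determined by the trace of $A$ on the kept points, and this trace has at most $|S_A|$ elements. By Lemma 5, $\mathcal T$ has at most $\mathrm e^{8aG}$ members of size at most $ak$.

If $rN\ge1$, then $k\le2rN$. Since $\beta k\ge16G$,

$$Z\le\sum_{a\ge1}\mathrm e^{8aG-\beta(a-1)k}\le\mathrm e^{\beta k}\sum_{a\ge1}\mathrm e^{-8aG}\le\mathrm e^{2\beta rN}.$$

If $rN<1$, then $k=1$ and $\mathrm e^{8G-\beta}\le\mathrm e^{-\Lambda}\le rN/2$. Hence

$$Z\le1+\sum_{a\ge1}(rN/2)^a\le1+rN.$$

In both cases, $\log Z\le2\beta rN$. By (9) and (10),

$$\mathbf E\,\Omega_\phi(\bar P,Q)\le4\beta rN/\tau=2ur=\epsilon/2.\qquad∎$$

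### B.6 PROOF OF THEOREM 3

Multiplying $\epsilon$ by a constant changes the claimed expression by at most a constant factor. It therefore suffices to prove, for $\epsilon\le1/2$, a lower bound at risk level $\epsilon/100$ and an upper bound at risk level $C\epsilon$.

**Lower bound.** We apply Lemma 10 twice with $\gamma=1$, using $1-x\ge\mathrm e^{-2x}$ on $[0,1/2]$.

First take $t=1$, $K=\lfloor\bar\kappa\rfloor\ge2$ and $d=\min\{V-1,K\}$. Then

$$R_{E,n}\ge\frac{\min\{V,\bar\kappa\}}{8\bar\kappa}\mathrm e^{-4E/\bar\kappa}.$$

This is at least $\epsilon/(8\mathrm e)$ when $E$ is at most a quarter of the first term in the theorem.

Next take $t=\lceil V/\epsilon\rceil$, $K=2t$ and $d=V-1$. Then $R_{E,n}\ge\frac{V-1}{8t}\mathrm e^{-En/t}$. This is at least $\epsilon/(32\mathrm e)>\epsilon/100$ when $En\le V/\epsilon$.

**Upper bound.** We may assume that $n$ is finite. Split $3E$ domains into three equal groups, run the same pooled ERM on each, and take the majority vote. Let $\pi(x)$ be the probability that one ERM errs at $x$. The vote has expected error at most $3\int\pi^2d\mu$.

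Fix a region $H$, and consider $m$ independent points with average distribution $P$. We claim that

$$\mathbf E\sup\{P(A\cap H):A\in\mathcal A\text{ contains none of the points}\}\le\varphi_m(P(H)),\tag{11}$$

where $\varphi_m(p)=\frac{8V}m\log(\mathrm e+\mathrm emp/V)$.

To see this, apply (7) to the sets $A\cap H$ with $\phi=1$ and $u=1/2$. The supremum in (11) is at most $2\Omega_\phi$. Since $\mathbf E\exp(\frac12(\frac34\sigma_i-\frac14))\le1$, the maximum in (7) has conditional mean at most twice the logarithm of the number of traces. If $j$ points lie in $H$, Sauer's lemma bounds this number by $(\mathrm e+\mathrm ej/V)^V$. Concavity gives (11).

The error set of an ERM contains no training point. Using one example from each domain, (11) gives

$$\int_H\pi\,d\mu\le\varphi_E(\mu(H)).\tag{12}$$

For finite $\kappa$, let $Q=\frac1E\sum_eP_e$. By the multiplicative Chernoff bound, at almost every $x$ the density $\frac1E\sum_ew_{P_e}(x)$ is below $1/2$ with probability at most $q=\mathrm e^{-E/(8\kappa)}$. Where the density is at least $1/2$, we have $\mu\le2Q$. Applying (11) to all $En$ examples given the domains, and then using concavity, gives

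$$\int_H\pi\,d\mu\le2\varphi_{En}(\mu(H))+q\mu(H).\tag{13}$$

Following Aden-Ali et al. (2024), let $H_i=\{2^{-i-1}<\pi\le2^{-i}\}$ for $i\ge0$. The inequality $2^{-i-2}p\le2\varphi_m(p)$ implies $p\le C2^{3i/2}V/m$, because $\log(\mathrm e+\mathrm ey)\le Cy^{1/3}$ for $y\ge1$. Therefore:

- By (12), $\mu(H_i)\le C2^{3i/2}V/E$ for every $i$.
- By (13), $\mu(H_i)\le C2^{3i/2}V/(En)$ whenever $2^{-i}\ge4q$.

Summing $4^{-i}\mu(H_i)$ with the first estimate gives $\int\pi^2d\mu\le CV/E$. This settles the case $\kappa\ge V/\epsilon$.

Otherwise, use the second estimate for $2^{-i}\ge4q$. The remaining indices contribute at most $\min\{16q^2,C\sqrt q\,V/E\}$. Hence

$$\int\pi^2d\mu\le C\frac V{En}+C\,\mathrm e^{-E/(16\kappa)}\min\{1,V/E\}.$$

This is at most $C\epsilon$ once $E\ge V/(n\epsilon)$ and $E\ge16\kappa\log\frac{\mathrm e\min\{V,\kappa\}}{\epsilon\kappa}$. ∎

### B.7 PROOF OF PROPOSITION 4

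Apply Lemma 10 with $t=1$, $\gamma=\max\{h,\sqrt{V/E}\}$, $K=\lfloor E\gamma^2\rfloor$ and $d=V-1$. We have $2\le V\le K\le\kappa$ and $K\ge\frac23E\gamma^2$. So $(1-\gamma^2/K)^E\ge\mathrm e^{-2E\gamma^2/K}\ge\mathrm e^{-3}$, and

$$R_{E,\infty}\ge\frac{V-1}{4\mathrm e^3E\gamma}\ge\frac1{81}\min\left\{\frac{V-1}{Eh},\frac{V-1}{\sqrt{VE}}\right\}.\qquad∎$$
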